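\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\A}{\bm{A}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Coding Across Vectors for Straggling Servers That Know the Inputs:
Schemes and Nearly Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Severinson, Graell i Amat, and Rosnes studied the multiplication of a matrix
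by a set of vectors on $K$ servers that all know the inputs. Each server
performs a fraction $\eta$ of the work, and the fastest $q$ exchange their
results. Coding the rows of the matrix, as they do, forces a communication
load of order at least $1/(\eta q)$ when $\eta\le 1/2$. We show that coding
across the vectors can give a much lower load at the same map phase delay, and
we prove nearly matching lower bounds that also cover nonlinear schemes. We
assume that the fraction $p$ of stragglers is at most $1/2$, that the number of
vectors may be arbitrarily large, that nothing is recomputed after the map
phase, and that a scheme must work for every output matrix. We determine the
minimum load within a factor polynomial in $c=\eta K$. For a fixed integer
$\eta q=a\ge2$, at least $a$ stragglers, and $p<1/(4a)$, it is
$\Theta(p^{a-1/(a+1)})$, whereas for $a=1$ it is $\Theta(1)$. If $p$ is bounded
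away from zero and $c\le (K-q)/2$ is a growing integer, the minimum unicast
load is $(1+o(1))\binom{K-q}{c}/\binom{K}{c}$, and ideal multicasting lowers it
by a factor $\Theta(c)$.
\end{abstract}

\section{Introduction}

Large computations are commonly spread over many servers using frameworks such
as MapReduce \cite{Dean}. Two costs arise from doing so. Time is lost waiting
for slow servers, known as stragglers, and bandwidth is spent shuffling
intermediate results to the servers that need them.

Coding reduces both costs. Repeating computations creates multicast
opportunities in the shuffle \cite{Li2015}, and maximum distance separable
(MDS) codes allow a linear computation to finish without the stragglers
\cite{Lee}. Li, Maddah-Ali, and Avestimehr \cite{Li2016} combined the two ideas
into the \emph{unified} scheme for multiplying a matrix $\A$ by $N$ vectors.
There, each of $K$ servers performs a fraction $\eta$ of the work, and the
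fastest $q$ servers share the outputs among themselves. Severinson, Graell i
Amat, and Rosnes \cite{SGR} made the encoding part of the computation: in their
model every server starts with $\A$ and the vectors and encodes locally. Their
block-diagonal scheme matches the communication load of the unified scheme with
cheaper encoding and decoding. Their scheme based on Luby Transform codes can
be faster still, but has a higher load.

The load of the unified scheme was later lowered in \cite{ZS} by optimizing the
rates of its two component codes. In the related problem of caching with
offline users, Reed--Muller codes have recently been used to embed the
classical scheme for the active users \cite{Tuninetti}. However, as long as each
server multiplies one coded matrix by all the vectors, the converse of
\cite{Li2016} keeps the load above a constant times $1/(\eta q)$ for
$\eta\le1/2$, whatever code is used. For general map functions, the optimal
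tradeoff was found in \cite{Yan} when every file is stored at more than $K-q$
servers and is mapped for all outputs. Computing only some of the intermediate
values was considered, without stragglers, in \cite{EKF}.

In this paper, we ask how low the load can be in the model of \cite{SGR} if the
map phase delay may not increase. Since all servers know $\A$, a server can
spend its budget on multiplying the whole matrix by $\eta N$ coded vectors, and
the converse of \cite{Li2016} no longer applies. We assume that the fraction
$p=1-q/K$ of stragglers is at most $1/2$ and that $N$ may be arbitrarily large.
As in \cite{Li2016,SGR}, the shuffle and reduce phases act only on the map
outputs, and we require them to succeed for every output matrix. We then
determine the minimum load within a factor polynomial in $c=\eta K$
(Theorem~\ref{th:all}). The operating points of \cite{SGR} have an integer
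$\eta q=a$. For fixed $a\ge2$, at least $a$ stragglers, and $p<1/(4a)$, the
minimum is
\begin{equation}\notag
  \Theta\big(p^{\,a-\frac{1}{a+1}}\big),
\end{equation}
e.g., $\Theta(p^{5/3})$ for the value $\eta q=2$ used in most experiments of
\cite{SGR}. In the same range, row coding has load at least $1/(8a)$. For
$a=1$, no scheme gains more than a constant factor. When $p$ is bounded away
from zero and $c\le(K-q)/2$, we determine the minimum within a constant factor,
and for unicasting within a factor tending to one as $c$ grows
(Theorem~\ref{th:large}). It is then exponentially small in $c$. Our schemes
need all of $\A$ at every server, so they do not improve the tradeoff in the
storage-limited model of \cite{Li2016}.

The fractional exponent has a simple explanation. Repeating every vector $a$
times nearly exhausts the budget and still loses a fraction of order $p^a$ of
the vectors. Freeing a budget $\delta$ for parities means repeating some
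vectors only $a-1$ times, which costs load of order $\delta p^{a-1}$. With that
budget, a lost vector can be rebuilt from about $\delta^{-1/a}$ partial sums.
The best $\delta$ balances $\delta p^{a-1}$ against $\delta^{-1/a}p^a$. Our main
lower bound shows that no scheme avoids this balance.

Several of our tools come from earlier work. Coding the input vectors is
standard when a master collects the results \cite{Poly}, and the fraction of
data lost under repetition also governs approximate gradient coding \cite{CPE}.
Hybrids of repetition and coding are well known in storage, see, e.g.,
\cite{Dimakis,HyRES}. The closest construction to ours is the pentagon code with
repair by partial parities \cite{Shah,Krishnan}, of which the code in
Section~\ref{sec:one} is a hypergraph variant. We also use the iterated parity
checks of Elias \cite{Elias} and the coded multicasting of
\cite{Li2015,Li2016}. Our lower bounds combine several straggler patterns, as
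the cut-set bound for regenerating codes \cite{Dimakis} combines several
repairs. The new difficulty is that a scheme may choose which server produces
which output after seeing the stragglers.

\section{System Model and Preliminaries}

Let $\mathbb F$ be a finite field of characteristic $2$ with at least $K$
elements, let $\A\in\mathbb F^{m\times n}$, and let $\X$ have columns
$\x_1,\dots,\x_N\in\mathbb F^n$. The goal is to compute the columns
$\y_j=\A\x_j$ of $\Y=\A\X$. The servers are labeled by $[K]=\{1,\dots,K\}$.
Their runtimes are independent and identically distributed, so the set $\Q$ of
the $q$ fastest is uniformly random. We write
\begin{equation}\notag
  s=K-q,\qquad p=s/K,\qquad c=\eta K,
\end{equation}
and call $c$ the \emph{redundancy}. Throughout, we assume $1\le s\le q$,
$q\ge2$, and $c\ge K/q$. The last condition is necessary for $q$ servers to
determine $\Y$. We write $x^+=\max\{x,0\}$. Constants hidden by asymptotic
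notation are absolute unless stated otherwise.

A given set of $i$ servers is disjoint from $\Q$ with probability
\begin{equation}\notag
  \pi_i=\binom{s}{i}\Big/\binom{K}{i},
\end{equation}
where $\pi_i=0$ for $i>s$. Since $\pi_i/\pi_{i-1}=(s-i+1)/(K-i+1)$ for
$1\le i\le s+1$,
\begin{equation}\label{eq:pi}
  \pi_i\le p\,\pi_{i-1}\ \ (i\ge1),\qquad
  \pi_i\ge \frac pi\,\pi_{i-1}\ \ (1\le i\le s),\qquad
  \pi_i\ge \frac p2\,\pi_{i-1}\ \ \Big(1\le i\le \frac s2+1\Big).
\end{equation}
Let $\pi(\cdot)$ be the piecewise linear function with $\pi(i)=\pi_i$. It is
nonincreasing and, because $\pi_i\le\pi_{i-1}/2$, convex.

\subsection{Distributed Computing Model}

A \emph{scheme} consists of the following phases.

\subsubsection{Encoding and Map Phases}
Server $k$ computes a list $Z_k$ of at most $\eta mN$ field elements, which is
a function of $\Y$. In \cite{Li2016,SGR} and in our constructions, each element
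is the inner product of a linear combination of rows of $\A$ with a linear
combination of input vectors. Our lower bounds allow arbitrary functions. The
map phase ends when the servers in $\Q$ have finished.

\subsubsection{Shuffle Phase}
Each server in $\Q$ is made \emph{responsible} for $N/q$ output vectors, so that
every vector has exactly one responsible server. The servers in $\Q$ then send a
sequence of messages. Each message is a function of the map output of its
sender and of the messages that the sender has already received. The
responsibilities and the sender, recipients, and length of each message depend
only on $\Q$.

\subsubsection{Reduce Phase}
Each server in $\Q$ recovers the vectors it is responsible for from its map
output and the messages it received. This must succeed for every $\Q$ and every
$\Y\in\mathbb F^{m\times N}$.

Following \cite{Lee,SGR}, sending one field element to $j$ recipients costs
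$j/\phi(j)$. We assume that $\phi(1)=1$ and that both $\phi(j)$ and $j/\phi(j)$
are nondecreasing. The extreme cases are \emph{unicasting}, $\phi(j)=1$, and
\emph{ideal multicasting}, $\phi(j)=j$.

\begin{definition}
Let $L(\Q)$ be the total cost of the shuffle for $\Q$, divided by $mN$. The
\emph{communication load} of a scheme is $L=\E[L(\Q)]$. For given $K$, $q$, and
$\phi$, we denote by $L^*(c)$ the infimum of $L$ over all $m$, $N$, and schemes
with $\eta=c/K$.
\end{definition}

We remark that requiring success for every $\Y$ is no restriction if
$n\ge\min\{m,N\}$. In that case one of $\A$ and $\X$ can be fixed to a
zero-padded identity matrix and the other to a zero-padded copy of $\Y$, which
also turns any function of $(\A,\X)$ into a function of $\Y$. Nor is it a
restriction for schemes that are linear in $\Y$, since the rank-one matrices
span $\mathbb F^{m\times N}$. Relaunching lost tasks, which would replace
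communication by a second round of computation, is outside the model. The model
also describes storing $N$ files with overhead $c$ so that, after any $s$
failures, the survivors can make each file available uncoded at one of them.

\subsection{Previously Proposed Schemes and Bounds}

The straggler coding (SC) scheme \cite{Lee} splits $\A$ into $q$ blocks of rows
and applies a $(K,q)$ MDS code to them. It has redundancy $K/q$ and unicast load
$1-1/q$. Hence,
\begin{equation}\label{eq:trivial}
  L^*(c)\le1 .
\end{equation}
Two schemes can be stacked to have the same $m$ and then run on disjoint sets
of vectors in any rational proportion. By this time sharing, the nonincreasing
function $L^*$ is convex.

We say that a scheme uses \emph{row coding} if $Z_k=\bm E_k\Y$ for some
$\eta m\times m$ matrix $\bm E_k$. This is the form of the map outputs in
\cite{Lee,Li2016,SGR,ZS}. For such schemes, with messages computed from the map
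outputs, \cite[Th.~2]{Li2016} gives
\begin{equation}\label{eq:row}
  L\ge\max_{1\le t<q}\frac{(1-t\eta)^+\,q}{\lceil q/t\rceil(q-t)} .
\end{equation}
If $\eta\le1/2$ and $\eta q$ is an integer, then $t=\lfloor1/(2\eta)\rfloor$
yields $L\ge1/(8\eta q)$.

\section{Coding Across Vectors}\label{sec:schemes}

In this section, we construct schemes in which every server multiplies the
uncoded matrix by sums of input vectors. We begin with the parameters of
\cite[Example~1]{SGR}, for which the unified scheme has load $0.35$.

\begin{example}[$N=4$, $K=6$, $q=4$, $\eta=1/2$]
Identify the vectors with the vertices and the servers with the edges of the
complete graph on four vertices. Each server multiplies $\A$ by its two
endpoints. Any four edges form a connected graph with one cycle, so they can be
matched to distinct endpoints. The load is zero.
\end{example}

In this example $c=s+1$, so repetition alone survives all straggler patterns.
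The case of interest is $c<s+1$, where it does not.

\subsection{Designs}

It is convenient to allow unbalanced constructions that fail on a few vectors,
and to remove both defects afterwards.

\begin{definition}
A \emph{design} gives each server a list of \emph{tasks}, each of which is a
sum of input vectors. A server multiplies $\A$ by its tasks, and we say that it
\emph{holds} all sums of the resulting products. For every $\Q$, each $\y_j$ is
either declared \emph{lost}, or is assigned to some $k\in\Q$ and written as
\begin{equation}\notag
  \y_j=\z_0+\z_1+\dots+\z_u ,
\end{equation}
where $k$ holds $\z_0$. The other terms are \emph{requests}. Each request
$\z_i$ comes with a nonempty set $\R_i\subseteq\Q\setminus\{k\}$ of servers that
hold it, and has \emph{price} $1/\phi(|\R_i|)$.

The redundancy of the design is the total number of tasks divided by $N$. For
uniformly random $\Q$ and $j$, we denote by $\epsilon$ the probability that
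$\y_j$ is lost, by $\nu$ its mean number of requests, and by $\lambda$ their
mean total price. A lost vector has no requests.
\end{definition}

Note that $\lambda\le\nu$. If $\y_j$ is a sum of $u+1$ terms, each held by some
server in $\Q$, then it can be served with at most $u$ requests. The
\emph{symmetrization} of a design is the union of its images under all $K!$
permutations of the servers, each image acting on its own input vectors. It has
the same parameters, and the averages over $j$ that define $\epsilon$, $\nu$,
and $\lambda$ no longer depend on $\Q$.

\begin{lemma}\label{lem:sym}
If a design has redundancy $c$ and $\epsilon=0$, then $L^*(c)\le\lambda$. In
particular, $L^*(s+1)=0$.
\end{lemma}
\begin{IEEEproof}
After symmetrization, every server has $cN/K$ tasks and every server in $\Q$ is
assigned $N/q$ vectors. Moreover, the number of requests that a server makes
with a given set $\R$ depends only on $j=|\R|$. Call this number $r_j$. By
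repeating the design, we may assume that $j$ divides $r_j$.

We shuffle as in \cite{Li2016}. For every $\cS\subseteq\Q$ of size $j+1$ and
every $k\in\cS$, divide the $r_j$ requests of $k$ with set $\cS\setminus\{k\}$
into equal shares, one for each server of that set. Each server of $\cS$
multicasts the sum of its $j$ shares to the other $j$ servers. A recipient
holds all of these shares except the one it requested, which it can therefore
recover. This serves $(j+1)r_j$ requests at a cost of
$m(j+1)(r_j/j)\,j/\phi(j)$, i.e., $m/\phi(j)$ per request. Thus, $L=\lambda$.
For the last claim, give a single vector to $s+1$ servers.
\end{IEEEproof}

\subsection{Recovering the Lost Vectors}

A long code can recover the lost vectors with little redundancy, but it may
need a message from every server for each of them. The next lemma avoids this
factor $q$ by first applying parity checks of increasing length.

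\begin{lemma}\label{lem:complete}
Consider a design with redundancy $c_0$ and parameters $\epsilon$, $\lambda$,
and $\nu\le1$. For every positive integer $d$ and every
$c\ge\max\{c_0+7/d,\,K/q\}$,
\begin{equation}\notag
  L^*(c)\le\lambda+8d\epsilon .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:trivial}, we may assume $d\epsilon\le1/8$. We build a sequence of
designs with parameters $\epsilon_i,\nu_i,\lambda_i$, where design $0$ is the
given one. Let $d_i=2^id$.

Symmetrize design $i$, and let $N$ be its number of vectors. Take $d_i$
families of $N^{d_i-1}$ copies of it. Partition all their vectors into groups
indexed by $(j_1,\dots,j_{d_i})\in[N]^{d_i}$, where such a group contains one
copy of vector $j_u$ from family $u$, for each $u$. For every fixed $\Q$, the
members of a random group behave as independent, uniformly random vectors of
the symmetrized design. Add the sum of each group as a task at servers $1$,
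$2$, and $3$. This increases the redundancy by $3/d_i$.

Suppose that a group has exactly one lost vector and that one of these three
servers is in $\Q$. The lost vector equals the group sum plus the other $d_i-1$
vectors. We substitute the expressions of those vectors and serve it with at
most one request per substituted term. This defines design $i+1$. By
independence,
\begin{equation}\notag
  \epsilon_{i+1}\le\epsilon_i(d_i\epsilon_i+\pi_3),\qquad
  \lambda_{i+1}-\lambda_i\le\nu_{i+1}-\nu_i\le d_i\epsilon_i(1+\nu_i).
\end{equation}
Since $\pi_3\le1/8$, induction gives $\epsilon_i\le4^{-i}\epsilon$ and
$d_i\epsilon_i\le2^{-i}d\epsilon$. Hence, for all $i$,
\begin{equation}\notag
  \lambda_i-\lambda\le\nu_i-\nu\le(1+\nu)(\mathrm e^{2d\epsilon}-1)\le5d\epsilon,
\end{equation}
and the redundancy is at most $c_0+6/d$.

Stop at an $i$ with $q\epsilon_i\le d\epsilon$ and $\epsilon_i\le1/(4d)$.
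Symmetrize the design and repeat it until $N\ge6Kd$. Exactly $\epsilon_iN$
vectors are lost for every $\Q$. Give each server
$\lceil(\epsilon_iN+K)/q\rceil$ more tasks, each the sum of an independent,
uniformly random subset of the inputs. This adds at most
$2\epsilon_i+3K/N\le1/d$ to the redundancy. For fixed $\Q$, the coefficients of
the lost vectors in the new tasks of $\Q$ form a uniformly random binary matrix
with $\epsilon_iN$ columns and at least $\epsilon_iN+K$ rows. Its columns are
dependent with probability less than $2^{-K}$, so some choice of tasks makes
them independent for all $\Q$. Every lost vector is then a sum of products
computed in $\Q$, and collecting the terms by server leaves fewer than $q$
requests. The final design loses no vector and has mean price at most
$\lambda_i+q\epsilon_i\le\lambda+6d\epsilon$. Lemma~\ref{lem:sym} completes the
proof.
\end{IEEEproof}

Plain repetition of one vector at $a\le s$ servers is a design with
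$\epsilon=\pi_a$ and no requests. Therefore,
\begin{equation}\label{eq:rep}
  L^*(c)\le 8d\,\pi_a\qquad\text{for } c\ge\max\{a+7/d,\,K/q\}.
\end{equation}

\subsection{One Parity per Block}\label{sec:one}

With extra redundancy $\delta$, the bound \eqref{eq:rep} spends about
$1/\delta$ messages on each vector that repetition loses. We can do better by
concentrating the vectors of a parity check on few servers, which then send
partial sums.

\begin{lemma}\label{lem:block}
For $2\le a\le s$ and $p\le\delta\le1$, we have
$L^*(a+\delta)=O(a\,\delta^{-1/a}\pi_a)$.
\end{lemma}
\begin{IEEEproof}
If $K<12$, then $\pi_a\ge2^{-12}$ and \eqref{eq:trivial} suffices. Otherwise,
let $d=\lceil8/\delta\rceil$. As $2\le a\le s\le K/2$,
\begin{equation}\notag
  d\le\frac9\delta\le\frac9p\le\frac{9K}2\le\binom{K-1}2\le\binom{K-1}a .
\end{equation}
Let $h$ be the least nonnegative integer with $\binom{a+h}a\ge d$. Then $h\ge1$
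and $a+h+1\le K$. From $\binom{a+h}a\ge(1+h/a)^a$ we also get
$h\le ad^{1/a}\le3a\delta^{-1/a}$.

Take one vector $\x_\T$ for each $a$-subset $\T$ of $[a+h]$, and make it a task
of the servers in $\T$. Give the sum of all these vectors to server $a+h+1$.
The redundancy is at most $a+1/d$. If $\T$ meets $\Q$, then $\y_\T$ needs no
request. Suppose that $\T$ misses $\Q$ and that the other $h+1$ servers of the
block are in $\Q$. Every $a$-subset other than $\T$ meets $[a+h]\setminus\T$.
Thus, $\y_\T$ is the total sum plus $h$ partial sums, one held by each server
of $[a+h]\setminus\T$. In all remaining cases we declare $\y_\T$ lost. This
gives
\begin{equation}\notag
  \lambda\le\nu\le h\pi_a,\qquad \epsilon\le(h+1)\pi_{a+1}\le2hp\,\pi_a .
\end{equation}
If $h\pi_a>1$, we use \eqref{eq:trivial}. Otherwise, Lemma~\ref{lem:complete}
yields $L^*(a+8/d)\le h\pi_a(1+16dp)\le145h\pi_a$.
\end{IEEEproof}

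\subsection{Several Parities per Vector}

For large $a$, a single request almost always suffices to recover a vector that
repetition loses, and these requests can be multicast.

\begin{lemma}\label{lem:lines}
There is an absolute constant $a_0$ such that, for $a_0\le a\le s$ and
$h=\lceil2\log_2a\rceil$,
\begin{align}
  L^*\Big(a+\frac{h^2+7}a\Big)&\le\Big(1+\frac{16}a\Big)\pi_a,\label{eq:uni}\\
  L^*(a+2)&\le\frac{64\,\pi_a}{\phi(a)}.\label{eq:multi}
\end{align}
\end{lemma}
\begin{IEEEproof}
For large $a$ we have $h\le a$, and hence $a+h\le K$. Index the vectors by the
$h$-tuples $v=(v_1,\dots,v_h)$ of distinct elements of $[a+h]$. Make $\x_v$ a
task of the $a$ servers in $\T_v=[a+h]\setminus\{v_1,\dots,v_h\}$. An
\emph{$i$-line} is a set of $a+1$ tuples that agree outside position $i$. Fix
integers $w_1,\dots,w_h$ between $h$ and $a$, and sets $\mathcal P_i\subseteq[K]$
of size $w_i$. Make the sum over each $i$-line a task of all servers in
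$\mathcal P_i$. We use one copy of this construction for every choice of
$(\mathcal P_1,\dots,\mathcal P_h)$, so these sets may be regarded as uniformly
random and independent of $\Q$ and $v$. The redundancy is
$a+\sum_iw_i/(a+1)$.

If $\T_v$ meets $\Q$, no request is needed. Otherwise, let $i$ be the first
index with $v_i\in\Q$. Server $v_i$ holds all other vectors on the $i$-line
through $v$, because $v_i$ does not occur in their tuples. We assign $\y_v$ to
it. Unless $v_i\in\mathcal P_i$, it requests the line sum from
$\mathcal P_i\cap\Q$. The vector is lost if there is no such $i$ or if
$\mathcal P_i\cap\Q=\emptyset$. By \eqref{eq:pi}, index $i$ is used with
probability at most $\pi_{a+i-1}\le2^{1-i}\pi_a$, and
\begin{equation}\notag
  \lambda\le\nu\le\pi_a,\qquad
  \epsilon\le\pi_{a+h}+\pi_a\pi_h\le2\pi_a/a^2 .
\end{equation}
Lemma~\ref{lem:complete} with $d=a$ adds $7/a$ to the redundancy and at most
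$16\pi_a/a$ to the load. Taking all $w_i=h$ proves \eqref{eq:uni}.

For \eqref{eq:multi}, take $w_i=\max\{h,\lceil a/i^2\rceil\}$. The total
redundancy is at most $a+1.7+(h^2+7)/a$, which is at most $a+2$ for large $a$.
For fixed $\Q$, let $\rho=|\mathcal P_i\cap\Q|$. By Vandermonde's identity,
\begin{equation}\notag
  \E\Big[\frac1{\rho+1}\Big]
  =\frac{\sum_{j\ge0}\binom{q+1}{j+1}\binom{s}{w_i-j}}{(q+1)\binom K{w_i}}
  \le\frac{K+1}{(q+1)(w_i+1)}\le\frac{2i^2}a .
\end{equation}
For $1\le\rho\le a$ we have $1/\phi(\rho)\le2a/((\rho+1)\phi(a))$. Therefore,
$\lambda\le\sum_{i\ge1}2^{1-i}\pi_a\cdot4i^2/\phi(a)=48\pi_a/\phi(a)$, and
\eqref{eq:multi} follows since $\phi(a)\le a$.
\end{IEEEproof}

\subsection{Computational Delay}

All our upper bounds are obtained by time sharing between designs and the SC
scheme. A task costs $m$ inner products of length $n$. Each server thus computes
at most $\eta mN$ inner products, and any $q$ servers suffice, so the map phase
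is no slower than that of the unified scheme. If a fixed scheme of this kind is
repeated over blocks of vectors, encoding takes $O(Nn+mn)$ operations and
decoding takes $O(Nm)$, compared to $\Theta(Nmn)$ for the map phase. Here the
constants depend on the block. The blocks produced by Lemma~\ref{lem:complete}
are very large, and we have not tried to shorten them. A small instance is given
in Section~\ref{sec:num}.

\section{Lower Bounds on the Communication Load}

In this section, we fix an arbitrary scheme with redundancy $c$ and load $L$.
Let $\Y$ be uniformly distributed, and scale entropy so that $H(\Y)=1$. Then
$H(\y_j)=1/N$, $H(Z_k)\le c/K$, and the entropy of a message is at most its
contribution to $L(\Q)$. When sets of servers are chosen at random, entropies
are evaluated for each fixed choice. Write $\Y_\U=(\y_j)_{j\in\U}$ and
$\Y_{<j}=(\y_1,\dots,\y_{j-1})$. As in the usual proof of Shearer's inequality,
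the chain rule gives, for any random variable $V$,
\begin{equation}\label{eq:chain}
  H(\Y_\U\mid V)\ge\sum_{j\in\U}H(\y_j\mid\Y_{<j},V),
\end{equation}
with equality for $\U=[N]$.

\subsection{Unicasting}

\begin{lemma}\label{lem:unicast}
If $\phi(j)=1$ for all $j$, then $L\ge\pi(c)$.
\end{lemma}
\begin{IEEEproof}
Let $e_{jk}=N\,H(\y_j\mid\Y_{<j},Z_k)\in[0,1]$. By \eqref{eq:chain}, the
messages received by server $k$ have entropy at least the sum of $e_{jk}/N$
over the vectors it is responsible for. Every recipient is paid for separately,
so $L(\Q)\ge\frac1N\sum_j\min_{k\in\Q}e_{jk}$. Let
$b_j(u)=|\{k:e_{jk}\le u\}|$. The minimum exceeds $u$ with probability
$\pi(b_j(u))$. Hence,
\begin{equation}\notag
  L\ge\frac1N\sum_j\int_0^1\pi(b_j(u))\,\mathrm du,
  \qquad\text{while}\qquad
  \frac1N\sum_j\int_0^1b_j(u)\,\mathrm du=\sum_kI(\Y;Z_k)\le c .
\end{equation}
The claim follows from Jensen's inequality, as $\pi$ is convex and
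nonincreasing.
\end{IEEEproof}

\subsection{Counting Responsible Servers}

To handle multicasting, we run the shuffle for several sets $\Q$ on the same
map outputs and count the servers that decode each vector. We use the following
covering bound \cite{ES,Lovasz}: for $b\le k\le v$, there is a family of at most
$(1+\ln\binom kb)\binom vb/\binom kb$ subsets of size $k$ of a $v$-set such that
every $b$-subset lies in one of them.

\begin{lemma}\label{lem:cover}
For $1\le b\le s$, there are $q$-sets $\Q_1,\dots,\Q_t$ with
$\sum_iL(\Q_i)\le18b^2L/\pi_b$ such that every vector has at least $b+1$
distinct responsible servers in the corresponding shuffles.
\end{lemma}
\begin{IEEEproof}
We first cover all $b$-subsets of $[K]$ by $t\le18b^2/\pi_b$ sets of size $s$.
If $s\le8b^2$, use the covering bound with $(v,k)=(K,s)$ and $\ln\binom kb\le k$.
Otherwise, let $u=\lfloor s/(4b^2)\rfloor$, $k=\lfloor s/u\rfloor$, and
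$v=\lceil K/u\rceil$, so that $4b^2\le k\le8b^2$. Split the servers into $v$
groups of size at most $u$ and apply the covering bound to the groups. Any $k$
groups contain at most $s$ servers, and
\begin{equation}\notag
  \frac{\binom vb}{\binom kb}\le\Big(\frac{K+u}{s-bu}\Big)^b
  \le p^{-b}\Big(\frac{1+1/(4b^2)}{1-1/(4b)}\Big)^b\le\frac2{\pi_b}.
\end{equation}
Thus, $2(1+8b^2)/\pi_b\le18b^2/\pi_b$ sets suffice.

Let $\Q_1,\dots,\Q_t$ be their complements. Under a uniformly random permutation
of the servers, $\sum_iL(\Q_i)$ has mean $tL$, so we may assume that it is at
most $tL$. The servers responsible for a vector form a set that meets every
$\Q_i$. Such a set has more than $b$ elements.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
For $1\le b\le s$,
\begin{equation}\label{eq:countA}
  L\ge\frac{(b+1-c)\,\pi_b}{18b^2\,\phi(b+1)} .
\end{equation}
If in addition $c\le b$, then
\begin{equation}\label{eq:countB}
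  L\ge\frac{\pi_b}{18\,\phi(b+1)} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\tau=b+1$ and consider any $q$-sets $\Q_1,\dots,\Q_t$. Let $\T_j$ be the
set of servers responsible for $\y_j$ in at least one of their shuffles, and let
$\U_k=\{j:k\in\T_j\}$. Let $B$ consist of the messages in these shuffles that
have at least $\tau$ recipients, and let $M_k$ consist of the other messages
received by server $k$. Put $g_j=H(\y_j\mid\Y_{<j},B)\le1/N$. Since
$(Z_k,M_k,B)$ determines $\Y_{\U_k}$, \eqref{eq:chain} gives
\begin{equation}\notag
  \sum_jg_j|\T_j|\le\sum_kH(\Y_{\U_k}\mid B)\le c+\sum_kH(M_k).
\end{equation}
Also, $\sum_j(1/N-g_j)=I(\Y;B)\le H(B)$. It follows that
\begin{equation}\label{eq:count}
  \frac1N\sum_j\min\{|\T_j|,\tau\}
  \le c+\sum_kH(M_k)+\tau H(B)
  \le c+\phi(\tau)\sum_iL(\Q_i).
\end{equation}
In the last step, a message with $r$ recipients is counted $\min\{r,\tau\}$
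times, and $\min\{r,\tau\}\le\phi(\tau)\,r/\phi(r)$ by the assumptions on
$\phi$. Inserting the sets of Lemma~\ref{lem:cover} proves \eqref{eq:countA}.

For \eqref{eq:countB}, draw $t=\lceil8/\pi_b\rceil\le9/\pi_b$ sets independently
and uniformly. While $|\T_j|=i$, the next set misses $\T_j$ with probability
$\pi_i$, in which case $\T_j$ grows. For $1\le i\le\tau$, the expected number of
sets needed to reach size $i$ is therefore at most
$\sum_{u=0}^{i-1}1/\pi_u\le2/\pi_{i-1}$. By Markov's inequality,
\begin{equation}\notag
  \E[(\tau-|\T_j|)^+]=\sum_{i=1}^\tau\Pr(|\T_j|<i)
  \le\sum_{i=1}^\tau\frac2{t\pi_{i-1}}\le\frac4{t\pi_b}\le\frac12 .
\end{equation}
Taking expectations in \eqref{eq:count} gives $\tau-1/2\le c+\phi(\tau)tL$, and
$c\le\tau-1$ yields \eqref{eq:countB}.
\end{IEEEproof}

\subsection{A Random Cut}

So far we have not used the fact that a message must be computed by its sender.
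This fact is the source of the fractional exponent. We first show that if $c$ is
close to $a$ and $L$ is small, then the scheme is close to $a$-fold repetition,
with little information left for parities. We then choose a random set of
servers. The vectors repeated only inside this set can be recovered outside it
only from the parities and from the messages sent by its members.

\begin{lemma}\label{lem:cut}
For integers $1\le a\le s\le w\le K$, let
\begin{equation}\notag
  \beta=\frac{\binom wa}{\binom Ka},\qquad\kappa=\frac{w-s}q,\qquad
  \Gamma=\begin{cases}
    c-1+\beta L,&a=1,\\
    (c-a)^++18a^3L/\pi_{a-1},&a\ge2.
  \end{cases}
\end{equation}
Then
\begin{equation}\notag
  \frac{\kappa L}{\pi_a}\ge\frac34-\kappa-\frac{2\Gamma}\beta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We first fix some \emph{reference} shuffles. For $a\ge2$, these are the shuffles
of Lemma~\ref{lem:cover} with $b=a-1$. For $a=1$, we take a single shuffle with
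$L(\Q)\le L$. For each $j$, fix a set $\T_j$ of exactly $a$ servers, each of
which is responsible for $\y_j$ in some reference shuffle. Let
$\U_k=\{j:k\in\T_j\}$.

Next, choose a uniformly random $w$-set $\cS\subseteq[K]$ and let
$t=\lceil\beta/(2\pi_a)\rceil$. Given $\cS$, choose $s$-subsets
$\cF_1,\dots,\cF_t$ of $\cS$ independently and uniformly. The $i$-th \emph{test}
is the shuffle in which $\cF_i$ is the set of stragglers. Each $\cF_i$ is a
uniformly random $s$-subset of $[K]$, and given $\cF_i$, every other server
belongs to $\cS$ with probability $\kappa$. Thus, if $M$ consists of all
messages sent by servers of $\cS$ in the tests,
\begin{equation}\label{eq:M}
  \E[H(M)]\le t\kappa L .
\end{equation}

Let $\J$ be the set of indices $j$ for which there is an $i$ such that
$\T_j\subseteq\cF_i$ and the server responsible for $\y_j$ in test $i$ lies
outside $\cS$. For given $j$ and $i$, this event has probability
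$\pi_a(1-\kappa)$. For two distinct values of $i$, both events occur with
probability at most $\beta(\pi_a/\beta)^2$. Since $(t-1)\pi_a/\beta\le1/2$,
Bonferroni's inequality gives
\begin{equation}\label{eq:J}
  \frac{\E[|\J|]}N\ge t\pi_a(1-\kappa)-\binom t2\frac{\pi_a^2}\beta
  \ge t\pi_a\Big(\frac34-\kappa\Big).
\end{equation}
Let $\bar Z=(Z_k)_{k\notin\cS}$. From $(\bar Z,M)$ we can reconstruct all
messages of each test, in the order in which they are sent. Hence,
$(\bar Z,M)$ determines $\Y_\J$. We claim that
\begin{equation}\label{eq:claim}
  \frac{\E[|\J|]}N\le\Gamma+\E[H(M)] .
\end{equation}

First, consider $a\ge2$. Let $B$ consist of all messages of the reference
shuffles, so that $H(B)\le18(a-1)^2L/\pi_{a-1}$. The pair $(Z_k,B)$ determines
$\Y_{\U_k}$, and every index lies in exactly $a$ of the sets $\U_k$. By
\eqref{eq:chain},
\begin{equation}\notag
  \sum_kH(Z_k\mid\Y_{\U_k},B)
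  =\sum_k\big(H(Z_k\mid B)-H(\Y_{\U_k}\mid B)\big)
  \le c-aH(\Y\mid B)\le c-a+aH(B).
\end{equation}
If $j\in\J$, then $\T_j\subseteq\cS$. Thus, $\U_k\cap\J=\emptyset$ for all
$k\notin\cS$, and
\begin{align*}
  \frac{|\J|}N=H(\Y_\J\mid\Y_{[N]\setminus\J})
  &\le H(B,\bar Z,M\mid\Y_{[N]\setminus\J})\\
  &\le H(B)+\sum_{k\notin\cS}H(Z_k\mid\Y_{\U_k},B)+H(M)\\
  &\le c-a+(a+1)H(B)+H(M)\le\Gamma+H(M).
\end{align*}

Second, consider $a=1$, where $\beta=w/K$. Let $M'$ consist of the messages sent
by servers of $\cS$ in the reference shuffle, so that $\E[H(M')]\le\beta L$. The
set $\J'=\{j:\T_j\cap\cS=\emptyset\}$ is disjoint from $\J$ and has mean size
$(1-\beta)N$, and $(\bar Z,M')$ determines $\Y_{\J'}$. Therefore,
\begin{equation}\notag
  \frac{|\J|+|\J'|}N\le(1-\beta)c+H(M')+H(M).
\end{equation}
Taking expectations proves \eqref{eq:claim} in this case as well.

Combining \eqref{eq:M}--\eqref{eq:claim} gives
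$t\pi_a(3/4-\kappa)\le\Gamma+t\kappa L$. The lemma follows on dividing by
$t\pi_a$, which is at least $\beta/2$.
\end{IEEEproof}

\section{The Minimum Communication Load}

We now combine the two preceding sections. Recall the standing assumptions
$1\le s\le q$ and $q\ge2$, and that $L^*(c)=0$ for $c\ge s+1$.

\subsection{Arbitrary Redundancy}

\begin{theorem}\label{th:all}
Let $K/q\le c<s+1$ and $a=\lfloor c+1/2\rfloor$. Define
\begin{equation}\notag
  \theta=\begin{cases}
    c-1,&a=1,\\
    \max\big\{((c-a)^+)^{1/a},\;p^{1/(a+1)}\big\},&a\ge2,
  \end{cases}
  \qquad
  \Lambda=(a-c)^+\pi_{a-1}+\frac{\pi_a}\theta .
\end{equation}
There is an absolute constant $C$ such that, for every $\phi$,
\begin{equation}\notag
  \frac\Lambda{Ca^3}\le L^*(c)\le Ca\,\Lambda .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Note that $1\le a\le s+1$ and $p\le\theta\le1$. For $a=1$, the inequality
$p\le\theta$ follows from $c\ge1/(1-p)$.

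We first prove the upper bound. For $a=1$, use \eqref{eq:rep} with
$d=\lceil7/\theta\rceil$. If $a=2$ and $p>1/3$, then $s\ge2$ and
$\Lambda\ge\pi_2>1/18$, so \eqref{eq:trivial} suffices. In all other cases
$a-1/2\ge K/q$, and \eqref{eq:rep} for $(a-1)$-fold repetition with $d=14$ gives
$L^*(a-1/2)\le112\pi_{a-1}$. Let $\delta=\theta^a$ if $a\le s$, and $\delta=0$ if
$a=s+1$. Then $c\le a+\delta$, and $L^*(a+\delta)=O(a\pi_a/\theta)$ by
Lemma~\ref{lem:block} or Lemma~\ref{lem:sym}. If $c=a+\delta$, we are done.
Otherwise, either $\delta=0$, or $a\le s$ and $\theta=p^{1/(a+1)}$. In the latter
case $\delta=p/\theta$. In both cases $\delta\pi_{a-1}\le a\pi_a/\theta$ by
\eqref{eq:pi}. Convexity between $a-1/2$ and $a+\delta$ now gives
\begin{equation}\notag
  L^*(c)\le2(a+\delta-c)\cdot112\pi_{a-1}+L^*(a+\delta)=O(a\Lambda).
\end{equation}

Next, we bound the load $L$ of any scheme in terms of each of the two summands
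of $\Lambda$. If $c<a$, then $a\ge2$, and \eqref{eq:countA} with $b=a-1$ gives
$L\ge(a-c)\pi_{a-1}/(18a^3)$. For the second summand we may assume $a\le s$.
Then \eqref{eq:countA} with $b=a$ gives $L\ge\pi_a/(72a^3)$, which suffices if
$\theta>1/1040$.

It remains to show that $L\ge\pi_a/(260\theta)$ when $\theta\le1/1040$. Suppose
that $L$ is smaller, and apply Lemma~\ref{lem:cut} with
$w=s+\lceil64\theta K\rceil$. Since $\theta K\ge s\ge1$ and $q\ge K/2$, we have
$\kappa\le130\theta\le1/8$, and in particular $w\le K$. Since $s\ge a$, we have
$\beta\ge(64\theta)^a$. For $a=1$, it holds that $L<1/260$, so
$\Gamma=\theta+\beta L\le\beta/16$. For $a\ge2$, it holds that
$L/\pi_{a-1}\le p/\theta\le\theta^a$, so
\begin{equation}\notag
  \Gamma\le19a^3\theta^a\le\frac{(64\theta)^a}{16}\le\frac\beta{16}.
\end{equation}
In both cases Lemma~\ref{lem:cut} gives $\kappa L/\pi_a\ge1/2$. Hence,
$L\ge\pi_a/(260\theta)$, a contradiction.
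\end{IEEEproof}

In particular, the minimum load is zero if and only if $c\ge s+1$. The schemes
of \cite{SGR} operate at integer values of $\eta q$, where the theorem takes the
following form.

\begin{corollary}
Let $\eta q=a$ be a positive integer, $s\ge a$, and $p<1/(4a)$. For every
$\phi$,
\begin{equation}\notag
  L^*(\eta K)=\begin{cases}
    \Theta(1),&a=1,\\
    \Theta\big(p^{\,a-1/(a+1)}\big),&a\ge2,
  \end{cases}
\end{equation}
where the constants depend only on $a$.
\end{corollary}
\begin{IEEEproof}
Here $c=a/(1-p)$, so $0<c-a\le2ap<1/2$. For $a=1$, we get $\Lambda=1-p$. For
$a\ge2$, we have $p^{1/(a+1)}\le\theta\le2p^{1/(a+1)}$, and
$p^a/a!\le\pi_a\le p^a$ by \eqref{eq:pi}.
\end{IEEEproof}

\subsection{A Constant Fraction of Stragglers}

When $p$ is bounded away from zero and $c\le s/2$, the polynomial gap can be
removed, and the dependence on $\phi$ becomes visible.

\begin{theorem}\label{th:large}
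Fix $p_0>0$, and let $p_0\le p\le1/2$ and $K/q\le c\le s/2$. For every $\phi$,
\begin{equation}\notag
  L^*(c)=\Theta\Big(\frac{\pi(c)}{\phi(\lceil c\rceil)}\Big).
\end{equation}
For unicasting,
\begin{equation}\notag
  \pi(c)\le L^*(c)\le\Big(1+O\Big(\frac{\log^2(2c)}c\Big)\Big)\pi(c).
\end{equation}
The constants depend only on $p_0$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:pi}, $\pi_i=\Theta(\pi(c))$ for all integers $i\ge0$ with
$c-3\le i\le\lceil c\rceil$. Furthermore, $\phi(j+1)\le2\phi(j)$ for all $j$.
The lower bounds thus follow from \eqref{eq:countB} with $b=\lceil c\rceil$ and
from Lemma~\ref{lem:unicast}.

If $c$ is below any fixed constant, the upper bounds follow from
\eqref{eq:trivial}, because $\pi(c)\ge(p_0/2)^{\lceil c\rceil}$. Let $c$ be
large. The first upper bound is \eqref{eq:multi} with $a=\lfloor c\rfloor-2$.
For the second, choose $\xi=O(c^{-1}\log^2c)$, $\xi<1$, that bounds the term
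$(h^2+7)/a$ in \eqref{eq:uni} for all integers $a\in[c-2,c+1]$. Let
$a=\lfloor c-\xi\rfloor$. By \eqref{eq:uni} and convexity between $a+\xi$ and
$a+1+\xi$,
\begin{equation}\notag
  L^*(c)\le\Big(1+\frac{16}a\Big)\pi(c-\xi)
  \le\Big(1+\frac{16}a\Big)\big(\pi(c)+\xi\pi_a\big).
\end{equation}
Since $\pi_a=O(\pi(c))$, the claim follows.
\end{IEEEproof}

In this regime, exact recovery from every set of $q$ servers asymptotically
costs one unicast vector for each vector that plain repetition would have lost.

\section{Numerical Example}\label{sec:num}

The gain is already present in small systems. Consider $K=9$, $q=6$,
$\eta=1/3$, and $m=n=6000$, as in the first experiment of \cite{SGR}, so that
$c=s=3$. We take $N=5208$ in place of $6000$. With ideal multicasting, the
unified scheme has load $11/24\approx0.458$. The block-diagonal scheme with
lossless partitioning and the scheme of \cite{ZS} have the same load. The bound
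\eqref{eq:row} for row coding is $1/6$.

We use the block from the proof of Lemma~\ref{lem:block} with $a=h=3$. It places
$20$ vectors on six servers and their sum on a seventh. Taking one block for
each of the $\binom96\cdot3=252$ choices of these servers accounts for $5040$
vectors. The remaining $168$ vectors are handled by the SC scheme. Each server
computes $(1680+28+28)m=mN/3$ inner products, as required.

Every triple of servers shares $60$ vectors. If the triple meets $\Q$, we divide
them evenly among its members in $\Q$. Each of the $60$ vectors of the straggling
triple is recovered at the server that holds its parity, from three partial
sums. By symmetry, the responsibilities are balanced. The SC scheme sends the
equivalent of $168\cdot5/6=140$ vectors. For every $\Q$, and using only
unicasts, the load is
\begin{equation}\notag
  L=\frac{180+140}{5208}=\frac{40}{651}\approx0.061 .
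\end{equation}
This is more than seven times lower than the load of the unified scheme. For
comparison, Lemma~\ref{lem:unicast} gives the unicast lower bound $1/84$. The
encoding and decoding cost is dominated by the at most $mn$ multiplications per
server for the SC encoding, which is less than $0.1\%$ of the $1736\,mn$
multiplications of the map phase.

\section{Conclusion}

We studied distributed matrix multiplication when all servers know the inputs,
at most half of them straggle, nothing is recomputed after the map phase, and
the number of vectors is large. Coding across the vectors can lower the
communication load far below the limit for row coding without slowing the map
phase. Our lower bounds match within a factor polynomial in the redundancy. For
a fixed integer $\eta q=a\ge2$, at least $a$ stragglers, and $p<1/(4a)$, they
show that the minimum load has order $p^{a-1/(a+1)}$. It remains open to remove
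the polynomial factor for all parameters, and to find how many vectors are
needed to approach the minimum.

\end{document}
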